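# Speed Scaling Under Overlapping Power Constraints: Tight Bounds With and Without Extra Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs arrive online and run on speed-scalable servers that consume power $s^\alpha$ at speed $s$, for a fixed $\alpha>1$. Under a single sum-power constraint, flow time is known to admit a constant competitive ratio without resource augmentation. We study arbitrary linear packing constraints on power, where each job appears in at most $\Delta$ constraints.

Without augmentation, the optimal competitive ratio is $\Theta((\log\Delta)^{1/(\alpha-1)})$, both for weighted flow time and for weighted flow time + energy. It is attained by the proportionally fair extension of EQUI, which does not use job sizes. When sizes are known on arrival and the online algorithm's budgets are multiplied by $K\ge1$, the optimal ratio for weighted flow time is
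$$\Theta\Big(\big(\log\Delta/K^{\alpha+1}\big)^{1/(\alpha-1)}\Big)$$
whenever this quantity exceeds a constant, and $O(1)$ otherwise. Our algorithms are deterministic, and the lower bound allows randomization. At $\alpha=1$, the same analysis gives a clairvoyant $O(\sqrt{\log\Delta})$-speed $O(1)$-competitive algorithm for polytope scheduling, matching a recent lower bound.

## 1 Introduction

Under a sum-power constraint, a backlog is partly self-correcting. Power is convex in speed, so a fixed budget yields more total speed when it is spread over more jobs. Vaze and Nair [10] used this effect to obtain a constant competitive ratio for flow time with no *resource augmentation*, i.e., with the same budget as the optimal offline algorithm $\mathsf{OPT}$. Their model also describes parallelizable jobs that run at speed $k^{1/\alpha}$ on $k$ servers.

Systems rarely have just one budget. A job draws on a rack, a power feed and a cooling zone, and shares each with a different set of jobs. Similarly, a parallel job needs memory and bandwidth along with its servers. In this paper, we ask how far diminishing returns can replace augmentation when budgets overlap, and how much extra power is needed when they cannot. We answer both questions up to factors that depend only on $\alpha$.

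**Prior Work** For a single constraint, Edmonds [3] showed that EQUI, which shares the resource equally, is competitive without augmentation when speedups are strictly sublinear. The paper [10] analyzes an LCFS-based algorithm and also handles flow time + energy. When all jobs are present at time $0$, heSRPT minimizes the flow time [2].

For many constraints, the closest work is on the polytope scheduling problem of Im, Kulkarni and Munagala [4], which is the case $\alpha=1$ of our model. There, a constant ratio for weighted flow time requires extra speed. Constant speed suffices for several structured families of constraints [4, 5].

For arbitrary constraints, Jäger, Lindermayr and Zondervan [6] show that speed $O(\log\Delta)$ suffices, even for Proportional Fairness (PF). They also prove that with $m$ constraints, every $K$-speed $\kappa$-competitive algorithm has $\kappa K^2=\Omega(\log m)$, even if it is randomized and knows the job sizes. This leaves a quadratic gap in the required speed. These results do not determine what is possible when $\alpha>1$ and there is little or no augmentation.

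Let
$$R(\Delta,K)=\left(\frac{\log\Delta}{K^{\alpha+1}}\right)^{1/(\alpha-1)} .$$
We prove the following for every fixed $\alpha>1$.

- Without augmentation, PF is $O(R(\Delta,1))$-competitive for weighted flow time, with or without energy (Theorem 3). It needs no knowledge of the job sizes, $\alpha$ or $\Delta$.
- With budgets multiplied by $K$, a new algorithm, Reserve-Greedy, is $O(1+R(\Delta,K))$-competitive for weighted flow time (Theorem 4). It uses the job sizes, $\alpha$ and $\Delta$. At $\alpha=1$ it has a constant ratio at speed $O(\sqrt{\log\Delta})$, which closes the gap in [6] for algorithms that know job sizes (Corollary 5).
- Once $R(\Delta,K)$ exceeds a constant, every online algorithm has ratio $\Omega(R(\Delta,K))$. This holds even with randomization, known sizes, unit weights and only sum-power constraints (Theorem 10).

In particular, with known sizes, the extra power needed for a constant flow time ratio is a factor $\Theta((\log\Delta)^{1/(\alpha+1)})$.

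## 2 Problem Formulation

A finite set of jobs arrives over time. Job $j$ has arrival time $a_j$, size $w_j>0$ and weight $v_j>0$. Each job has its own server, and preemption is free. If job $j$ receives power $x_j(t)$, it runs at speed $x_j(t)^{1/\alpha}$. We take $\alpha>1$ unless $\alpha=1$ is explicitly allowed.

At all times, the powers must satisfy finitely many constraints
$$\sum_j b_{ij}x_j(t)\le 1\quad\text{for all } i, \tag{1}$$
where $b_{ij}\ge0$. Job $j$ *uses* constraint $i$ if $b_{ij}>0$. Every job uses at least one and at most $\Delta$ constraints, where $\Delta\ge2$. Constraint $i$ is a *sum-power constraint* with budget $p_i$ if $b_{ij}\in\{0,1/p_i\}$ for all $j$.

Let $F_j$ be the time from the arrival of job $j$ to its completion. Let $A(t)$ be the set of outstanding jobs, $V(t)$ their total weight, and $P_{\rm sum}(t)=\sum_jx_j(t)$. The weighted flow time is $F=\sum_jv_jF_j=\int V(t)\,dt$. The objective is
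$$\min\ F+\eta\int P_{\rm sum}(t)\,dt, \tag{2}$$
where $\eta=0$ gives the *flow time* problem and $\eta=1$ gives the *flow time + energy* problem.

**Remark 1.** The model of [10] has unit weights and one sum-power constraint. One can also read $x_j$ as the number of servers given to a job with speedup $x^{1/\alpha}$, and $b_{ij}$ as the share of resource $i$ that the job consumes per server.

**Metric** An online algorithm learns $v_j$ and $(b_{ij})_i$ at time $a_j$. It is *clairvoyant* if it also learns $w_j$ then. It is *$K$-augmented*, for $K\ge1$, if it may replace the right side of (1) by $K$. This is the same as having $K^{1/\alpha}$ times the speed.

The competitive ratio is the supremum, over inputs, of the algorithm's expected cost divided by the optimal offline cost under (1). In the upper bounds, $\mathsf{OPT}$ may be any schedule that obeys (1) and finishes all jobs. Its quantities carry the superscript $o$. We write $\log$ for $\log_2$, and constants in asymptotic notation depend only on $\alpha$.

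We use two facts throughout. First, by Hölder's inequality,
$$\text{doing work } w \text{ within time } \ell \text{ takes energy at least } w^\alpha/\ell^{\alpha-1}. \tag{3}$$
Second, by (1), any nonnegative *prices* $Y_i(t)$ satisfy
$$\sum_j\int x_j^o(t)\sum_ib_{ij}Y_i(t)\,dt\le\sum_i\int Y_i(t)\,dt. \tag{4}$$
All lemmas are proved in the appendix.

## 3 No Extra Power

### 3.1 Algorithm PF

At time $t$, choose the powers that maximize
$$\sum_{j\in A(t)}(v_j\ln x_j-\eta x_j)$$
subject to (1). For $\eta=0$, this is proportional fairness [7, 4]. With unit weights, $n$ outstanding jobs and a single budget $p$, each job gets power $p/n$ if $\eta=0$ and $\min\{n,p\}/n$ if $\eta=1$. So PF extends the EQUI algorithm of [10].

The powers are positive and change only at arrivals and departures. The optimality conditions give step functions $y_i(t)\ge0$, zero when the system is empty, such that
$$\frac{v_j}{x_j(t)}=\eta+\sum_ib_{ij}y_i(t)\quad(j\in A(t)),\qquad \eta P_{\rm sum}(t)+\sum_iy_i(t)=V(t). \tag{5}$$
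The second identity follows from the first by multiplying by $x_j(t)$, summing, and using complementary slackness.

### 3.2 Prices

We cannot use $y_i$ directly in (4), since $\mathsf{OPT}$ may process a job during a short period in which its price is low. The next lemma fills in such periods. It is a truncated form of the Hardy–Littlewood maximal inequality. Let $H=8(1+\ln4\Delta)$.

**Lemma 2.** *Let $y_i\ge0$ be step functions of bounded support. For each job $j$, let $I_j$ be a bounded interval such that $\sum_ib_{ij}y_i(t)\ge m_j$ on at least half of $I_j$. Then there are $Y_i\ge0$ with $\int Y_i\le H\int y_i$ such that $\sum_ib_{ij}Y_i(t)\ge m_j$ for all $j$ and all $t\in I_j$.*

**Theorem 3.** *For $\alpha>1$ and $\eta\in\{0,1\}$, the competitive ratio of PF for Problem (2), without augmentation, is at most*
$$4(1+\eta)(8H)^{1/(\alpha-1)}=O\big((\log\Delta)^{1/(\alpha-1)}\big).$$

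**Proof:** Let $I_j=[a_j,a_j+F_j)$, and let $\xi_j>0$ be a median of $x_j(t)$ over $I_j$. Let $e_j$ be the energy that $\mathsf{OPT}$ spends on job $j$. Since $x_j\ge\xi_j$ on at least half of $I_j$, (3) gives
$$\tfrac12F_j\,\xi_j^{1/\alpha}\le w_j\le e_j^{1/\alpha}(F_j^o)^{1-1/\alpha}. \tag{6}$$

Also, $x_j\le\xi_j$ on at least half of $I_j$. By (5), Lemma 2 therefore applies with $m_j=v_j/\xi_j-\eta$. Let $\mathcal L=\{j:F_j>F_j^o\}$. For $j\in\mathcal L$, $\mathsf{OPT}$ spends all of $e_j$ inside $I_j$. Hence (4) and (5) give
$$\sum_{j\in\mathcal L}\frac{v_je_j}{\xi_j}\le\eta\sum_je_j+HF.$$
Multiply (6) by $2v_j\xi_j^{-1/\alpha}$, sum over $\mathcal L$, and apply Hölder's inequality. The remaining jobs contribute at most $F^o$, so
$$F\le F^o+2\Big(\eta\sum_je_j+HF\Big)^{1/\alpha}(F^o)^{1-1/\alpha}.$$

Let $u$ be $F$ divided by the cost of $\mathsf{OPT}$. Then $u\le1+2(1+Hu)^{1/\alpha}$. So either $u\le2$ or $u\le4(2Hu)^{1/\alpha}$, and in both cases $u\le4(8H)^{1/(\alpha-1)}$. By (5), the cost of PF is at most $(1+\eta)F$. $\Box$

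*Discussion:* The factor $H$ corresponds to the $O(\log\Delta)$ speed used for PF in [6]. Inequality (6) lets us pay for it with delay instead of speed. Theorem 10 shows that the resulting exponent is optimal. Thus job sizes, randomization and a constant factor of extra power, even taken together, improve the worst-case ratio of PF by at most a constant factor.

## 4 Extra Power

In this section, $\alpha\ge1$, $\eta=0$, and the algorithm is clairvoyant and $K$-augmented.

### 4.1 Algorithm Reserve-Greedy

Let $h$ be the smallest positive integer with $2^h\ge2^{16}8^\alpha\Delta(h+1)$, so that $h=O(\log\Delta)$. Define
$$\lambda=\frac{2^{\alpha+1}(h+1)}{K},\qquad r_j(D)=\Big(\frac{w_j}{D}\Big)^\alpha .$$
Thus $r_j(D)$ is the power that processes all of job $j$ in time $D$.

**Reservations:** Every outstanding job holds one *open* reservation. A reservation $\rho$ has an opening time $t_\rho$ and a *length* $D_\rho\in\{2^q:q\in\mathbb Z\}$. It closes when its job completes. If the job is unfinished at time $t_\rho+2D_\rho$, the reservation closes then, and we say that it *expires*.

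A job opens a reservation on arrival and after each expiry. At any instant, closings are handled first and openings are then handled one at a time. So reservations are totally ordered by opening.

Each reservation $\rho$ places a fixed *deposit* $\delta_{i\rho}$ on each constraint $i$. Let $y_i(D)$ be the total deposit on $i$ of the currently open reservations of length at least $D$. To open a reservation, job $j$ picks the smallest length $D$ that is at least twice its previous length, if any, and that satisfies
$$\lambda b_{ij}r_j(D)\le1\quad\text{for all } i, \tag{7}$$
$$\lambda r_j(D)\sum_ib_{ij}y_i(D)\le v_j. \tag{8}$$
Such a length exists, since all large $D$ pass both tests and all small $D$ fail (7). The deposit is
$$\delta_{i\rho}=\lambda b_{ij}r_j(D)\,y_i(D)+v_j/\Delta$$
on each constraint that $j$ uses, and zero elsewhere. Writing $v_\rho=v_j$, we get from (8) that
$$\sum_i\delta_{i\rho}\le2v_\rho. \tag{9}$$

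The *load* of $\rho$ on $i$ is $b_{ij}r_j(D_\rho)$. An open reservation is *ripe* from time $t_\rho+D_\rho$ on. A ripe reservation is *blocked at $i$* if its job uses $i$ and the ripe reservations opened after it have total load more than $h/\lambda$ on $i$. It is *blocked* if it is blocked at some $i$.

**Speed:** Each outstanding job $j$, with current reservation length $D_j(t)$, receives the sum of two powers.

1. Its *reserved power* is $2^\alpha r_j(D_j(t))$ if its reservation is ripe and not blocked, and zero otherwise.
2. Its *greedy power* is $g_j(t)$, where $g(t)\ge0$ maximizes
$$G(t)=\sum_{j\in A(t)}\frac{v_jD_j(t)}{w_j}\,g_j^{1/\alpha}\quad\text{subject to}\quad\sum_jb_{ij}g_j\le K/2\ \text{ for all } i. \tag{10}$$

The maximizer is recomputed whenever a reservation opens or closes.

**Theorem 4.** *For all $\alpha>1$, $\Delta\ge2$ and $K\ge1$, Reserve-Greedy is $K$-augmented and $O(1+R(\Delta,K))$-competitive for weighted flow time.*

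**Corollary 5.** *For $\alpha=1$, there is an absolute constant $c$ such that Reserve-Greedy is $O(1)$-competitive for weighted flow time at every speed $K\ge c\sqrt{\log\Delta}$.*

By the lower bound quoted in Section 1 [6, Theorem 3(ii)], the speed in Corollary 5 is optimal up to a constant factor.

*Discussion:* The deposits adapt exponential pricing from online admission control [1]. Exponential charges and income maximization also underlie the $O(\log\Delta)$ speed bound of [6].

The improvement comes from using the factor $K$ twice. It lowers the price growth rate $\lambda$. It also lets the greedy part finish most jobs long before their reservations are needed. Finished jobs withdraw their deposits, which lowers prices again.

### 4.2 Proof of Theorem 4

**Lemma 6.** *The algorithm is $K$-augmented and completes all jobs. Moreover,*
$$\sum_{\rho\ \rm expires}v_\rho D_\rho\le4\Delta2^{-h}F.$$

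Let the last reservation of job $j$ have opening time $t_j$ and length $D_j$, and put $Z=\sum_jv_jD_j$. The lengths of a job's reservations at least double each time, so
$$F_j\le4D_j,\qquad\sum_\rho v_\rho D_\rho\le2Z. \tag{11}$$
If $j$ has more than one reservation, let $D_j^-$ be the length of the second to last. Then $t_j-a_j\le4D_j^-$.

Put $\Gamma=512\cdot4^\alpha\lambda K=2^{10}8^\alpha(h+1)$, and split the jobs into three classes.

- $\mathcal J_1$ contains the jobs with more than one reservation and $D_j\le\Gamma D_j^-$.
- $\mathcal J_2$ contains the other jobs on which $\mathsf{OPT}$ does more than $w_j/2$ work before $t_j$.
- $\mathcal J_3$ contains the rest.

Let $Z_q=\sum_{j\in\mathcal J_q}v_jD_j$. Lemma 6 and the choice of $h$ give
$$Z_1\le4\Gamma\Delta2^{-h}F\le F/16. \tag{12}$$

For $j\notin\mathcal J_1$, the length $D_j/2$ was a candidate at time $t_j$, so it failed (7) or (8). The next two lemmas charge these failures to $\mathsf{OPT}$.

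**Lemma 7.** $Z_2\le Z/(4K)$.

**Lemma 8.** $Z_3\le2(K+\lambda^{1/\alpha})F^o+4\big(\lambda(2F+4Z/K)\big)^{1/\alpha}(F^o)^{1-1/\alpha}$.

The last lemma gives the gain from the greedy part.

**Lemma 9.** $\displaystyle\sum_{j\in\mathcal J_3:\,F_j>F_j^o}v_jD_j\le2^{\alpha+1}Z/K$.

**Proof of Theorem 4:** Jobs with $F_j\le F_j^o$ contribute at most $F^o$ to $F$. For the others, we use (11), (12) and Lemmas 7 and 9. This gives
$$F\le F^o+4\Big(\frac F{16}+\frac Z{4K}+\frac{2^{\alpha+1}Z}K\Big),$$
and hence
$$F\le2F^o+2^{\alpha+4}Z/K. \tag{13}$$

Put $u=1+Z/(KF^o)$ and $\Lambda=\lambda/K^\alpha$. By (13), we have $F\le2^{\alpha+4}uF^o$ and $2F+4Z/K\le2^{\alpha+6}uF^o$. Since $F\le4Z$, (12) and Lemma 7 give $Z_1+Z_2\le Z/2$, so $Z\le2Z_3$. Dividing Lemma 8 by $KF^o$, we obtain
$$u\le5+4\Lambda^{1/\alpha}+8\big(2^{\alpha+6}\Lambda u\big)^{1/\alpha}\le5+1028(\Lambda u)^{1/\alpha}.$$
Therefore
$$u\le10\qquad\text{or}\qquad u^{\alpha-1}\le2056^\alpha\Lambda. \tag{14}$$
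As $\Lambda=O(\log\Delta/K^{\alpha+1})$, we conclude that $u=O(1+R(\Delta,K))$. $\Box$

**Proof of Corollary 5:** Everything up to (14) also holds for $\alpha=1$. For a large enough $c$, we have $\Lambda=4(h+1)/K^2<1/2056$. The second alternative in (14) is then false, so $F\le320F^o$. $\Box$

## 5 A Matching Lower Bound

**Theorem 10.** *For every $\alpha>1$, there are $c,c'>0$ such that the following holds whenever $K\ge1$ and $\log\Delta\ge cK^{\alpha+1}$. Every randomized clairvoyant $K$-augmented algorithm has competitive ratio at least $c'R(\Delta,K)$ for Problem (2), for both values of $\eta$. The inputs have at most $\Delta$ jobs, all of unit weight, and at most $\Delta$ constraints, all sum-power constraints with the same budget.*

As in the lower bound of [6], arrival times and sizes can be announced in advance. We use two families of constraints. The first makes jobs miss certain deadlines, and its recursive structure is in the spirit of lower bounds for set cover with deadlines or delay [8, 9]. The second makes late jobs from all time scales compete for one budget.

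We first allow general coefficients and a larger augmentation $K'$, and then pass to sum-power constraints.

### 5.1 The Input

Set
$$K'=2^{\alpha+1}K,\qquad k=\lceil4^{\alpha+1}K'\rceil,\qquad\gamma=\frac{\alpha-1}2,\qquad B=\frac{k\,2^\gamma}{1-2^{-\gamma}}.$$
Let $L$ be the largest multiple of $k$ that is at most $(\log\Delta)/7$, and let
$$C=\left\lfloor\frac12\Big(\frac L{8\cdot4^\alpha K'B}\Big)^{1/(\alpha-1)}\right\rfloor,\qquad T=C2^L .$$
Here $K'$, $k$ and $B$ are $\Theta(K)$, and $\log\Delta\ge cK^2$. So for a large enough $c$,
$$L=\Theta(\log\Delta),\qquad k^2\le L,\qquad1\le C\le2^L. \tag{15}$$

**Jobs:** A *window* is a dyadic interval $J\subseteq[0,T)$ of length $2^\ell$, where $1\le\ell\le L$. Its right endpoint is $d_J$. The windows have total length $LT$.

At the left endpoint of each window $J$, jobs $(J,1),\dots,(J,k)$ arrive, each of size $|J|/2$. Each window has an independent uniform label $\omega_J\in\{1,\dots,k\}$, and job $(J,\omega_J)$ is its *special* job. The labels are not announced.

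**Deadline constraints:** A window of length $2^\ell$ *belongs to* the window of length $2^{k\lceil\ell/k\rceil}$ that contains it, which we call its *root*. Within a root $Q$, we assign addresses as follows. The address of $Q$ is the empty word. If a window $J$ belonging to $Q$ has address $\nu$, its left half has address $\nu0$ and its right half has address $\nu\omega_J$. After $k$ halvings, each $t\in Q$ has an address $\sigma_Q(t)\in\{0,\dots,k\}^k$.

There is a constraint $(Q,\sigma)$ for each root $Q$ and each $\sigma\in\{0,\dots,k\}^k$. If $J$ belongs to $Q$ and has address $\nu$, the coefficient of job $(J,q)$ is

- $1/(2k)$ if $\sigma$ begins with $\nu0$;
- $1/2$ if $\sigma$ begins with $\nu q$.

All other coefficients are zero.

**Penalty constraints:** There is a constraint for each $\tau\in\{1,\dots,2T\}$. In it, each job of window $J$ has coefficient
$$\frac1B\Big(\frac{\tau-d_J}{C|J|}\Big)^\gamma\quad\text{if }0<\tau-d_J\le C|J|,$$
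and zero otherwise. All coefficients in both families are at most $1$.

### 5.2 Proof of Theorem 10

The *reference schedule* gives power $1$ to the special job of $J$ during the left half of $J$. It gives power $1$ to each other job of $J$ during the right half.

**Lemma 11.** *For all labels, the reference schedule satisfies (1), and its flow time + energy is at most $2kLT$.*

Fix a deterministic $K'$-augmented online algorithm. A window $J$ is *late* if its special job receives less than $|J|/4$ work during $J$. A late window is *rescued* if its special job completes by time $d_J+C|J|$.

**Lemma 12.** *The expected total length of the late windows is at least $LT/2$.*

**Lemma 13.** *The total length of the rescued windows is at most $LT/4$.*

**Lemma 14.** *Let $n$ and $m$ be the numbers of jobs and constraints above. The input can be transformed online into one with $n^2$ unit-weight jobs and $nm$ sum-power constraints of budget $2n$, such that:*

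*(a) some feasible schedule has $n$ times the cost of the reference schedule;*

*(b) any $K$-augmented online algorithm for the new input yields a $K'$-augmented online algorithm for the old one, with at most $2/n$ times the flow time.*

**Proof of Theorem 10:** If $J$ is late and not rescued, its special job has flow time at least $C|J|$. By Lemmas 12 and 13, every deterministic $K'$-augmented algorithm therefore has expected flow time at least $CLT/4$.

On the transformed input, every deterministic $K$-augmented algorithm thus has expected flow time at least $nCLT/8$. Conditioning on the random bits extends this to randomized algorithms. The optimal cost is always at most $2nkLT$. So for some choice of labels, the ratio is at least
$$\frac C{16k}=\Omega\left(\frac1K\Big(\frac{\log\Delta}{K^2}\Big)^{1/(\alpha-1)}\right)=\Omega(R(\Delta,K)).$$

It remains to check the size of the input. By (15), there are fewer than $T\le4^L$ windows, and $(k+1)^k\le2^{k^2}\le2^L$. Hence $n\le8^L$ and $m\le2\cdot8^L$. Both $n^2$ and $nm$ are at most $2^{7L}\le\Delta$. $\Box$

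*Discussion:* Stretching a job by a factor $C$ divides its energy by $C^{\alpha-1}$. In the penalty constraints, this saving must offset the load of about $\log\Delta$ time scales, which explains the exponent $1/(\alpha-1)$. In the range of Theorem 10, the optimal clairvoyant flow time ratio is $\Theta(\log\Delta/K^3)$ for $\alpha=2$ and $\Theta(\sqrt{\log\Delta}/K^2)$ for $\alpha=3$.

## 6 Conclusions

Diminishing returns remove the need for augmentation whenever each job is subject to a bounded number of power constraints. For general constraints they leave a loss of order $(\log\Delta)^{1/(\alpha-1)}$. The proportionally fair form of EQUI achieves this bound, and no online algorithm improves its order. With known job sizes, we also determined how the flow time loss falls with extra power, until it becomes constant at $K=\Theta((\log\Delta)^{1/(\alpha+1)})$.

We have not optimized the constants or their dependence on $\alpha$. For growing $K$, our matching upper bound uses job sizes and does not charge for energy. Whether either restriction can be removed remains open.

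## Appendix A

**Proof of Lemma 2:** Put $\theta=1/(4\Delta)$. Let $\varphi_{ij}(u)$ be the fraction of $I_j$ on which $y_i>u$, and let $u_{ij}$ be the least $u\ge0$ with $\varphi_{ij}(u)\le\theta$.

Job $j$ uses at most $\Delta$ constraints. So on at least three quarters of $I_j$, we have $y_i\le u_{ij}$ for every $i$ that it uses. Hence $\sum_ib_{ij}\min\{y_i,u_{ij}\}\ge m_j$ on at least a quarter of $I_j$. Averaging over $I_j$ gives
$$m_j\le4\sum_ib_{ij}\int_0^{u_{ij}}\varphi_{ij}(u)\,du. \tag{16}$$

Let $U_i(u,q)$ be the union of the intervals $I_j$ with $\varphi_{ij}(u)>\max\{q,\theta\}$, and define
$$Y_i(t)=4\int_0^\infty\!\!\int_0^1\mathbf 1[t\in U_i(u,q)]\,dq\,du .$$
If $t\in I_j$ and $u<u_{ij}$, then $\varphi_{ij}(u)>\theta$, so the inner integral is at least $\varphi_{ij}(u)$. By (16), $\sum_ib_{ij}Y_i(t)\ge m_j$.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. Therefore
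$$|U_i(u,q)|\le\frac{2\,|\{y_i>u\}|}{\max\{q,\theta\}}.$$
Integrating over $q$ and $u$ gives $\int Y_i\le8(1+\ln(1/\theta))\int y_i$. $\Box$

## Appendix B

The proofs in this appendix hold for all $\alpha\ge1$.

**Proof of Lemma 6:** Fix $i$, and consider the earliest unblocked ripe reservation whose job uses $i$, if there is one. Its load is at most $1/\lambda$ by (7), and all later ripe reservations together have load at most $h/\lambda$. So the reserved powers use at most $2^\alpha(h+1)/\lambda=K/2$ of constraint $i$. The greedy powers use at most another $K/2$.

Compare the maximizer of (10) with serving only the job of largest coefficient $v_jD_j(t)/w_j$. This shows that the total greedy speed is at least $(K/(2\max_{i,j}b_{ij}))^{1/\alpha}$ whenever a job is outstanding. So all jobs finish, each after finitely many reservations.

Now fix $t$. If $\rho$ and $\rho'$ are ripe and $D_{\rho'}>D_\rho$, then
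$$t-t_{\rho'}\ge D_{\rho'}\ge2D_\rho>t-t_\rho,$$
so $\rho'$ was opened first. Thus the ripe reservations, in opening order, have nonincreasing lengths. Each of them therefore counted the deposits of all the earlier ones when it opened.

Add up their deposits on $i$ in this order. A reservation with load $z$ on $i$ multiplies the running total by at least $1+\lambda z\ge2^{\lambda z}$, since $\lambda z\le1$.

Among the ripe reservations whose jobs use $i$, those blocked at $i$ form an initial segment. Let $W_i$ be their total weight. If this segment is nonempty, it deposits at least $W_i/\Delta$ on $i$, and it is followed by load more than $h/\lambda$. So the total ripe deposit on $i$ is at least $2^hW_i/\Delta$. Summing over $i$ and using (9), the blocked weight at time $t$ is at most $2\Delta2^{-h}V(t)$.

The job of an unblocked ripe reservation $\rho$ runs at speed at least $2w_j/D_\rho$. So a reservation that expires was blocked for time at least $D_\rho/2$. Integrating the bound on the blocked weight completes the proof. $\Box$

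**Proof of Lemma 7:** Let $j\in\mathcal J_2$. Then $t_j>a_j$, so $j$ has more than one reservation and $D_j>\Gamma D_j^-$. Hence
$$t_j-a_j\le4D_j/\Gamma\le D_j. \tag{17}$$
Let $D'$ be the length of its first reservation. Since $D_j/2\ge2D'$, we have $r_j(D_j/2)\le r_j(D')/2$. So the length $D_j/2$ passed (7) and must have failed (8).

Consider the reservations counted in this failed test. Those opened before the first reservation of $j$ were also counted when $D'$ passed (8). They contribute at most $v_j/2$ to the left side of the failed test. The others therefore contribute more than $v_j/2$. Each of these has $t_\rho\in[a_j,t_j]$ and $D_\rho\ge D_j/2$. By (17), all of $[a_j,t_j]$ lies within distance $8D_\rho/\Gamma$ of $t_\rho$.

Define, with the sum over all reservations,
$$Y_i(t)=\sum_\rho\delta_{i\rho}\,\mathbf 1\big[|t-t_\rho|\le8D_\rho/\Gamma\big].$$
Then $\sum_ib_{ij}Y_i(t)\ge v_j/(2\lambda r_j(D_j/2))$ on $[a_j,t_j]$. By (3) and (17), $\mathsf{OPT}$ spends energy at least $(w_j/2)^\alpha/D_j^{\alpha-1}$ on $j$ in this interval. So job $j$ contributes at least $v_jD_j/(2\cdot4^\alpha\lambda)$ to the left side of (4).

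By (9) and (11), the right side of (4) is at most $64Z/\Gamma$. Thus $Z_2\le128\cdot4^\alpha\lambda Z/\Gamma=Z/(4K)$. $\Box$

**Proof of Lemma 8:** Let $t'_\rho$ be the closing time of $\rho$, and define
$$Y_i(t)=\sum_\rho\delta_{i\rho}\,\mathbf 1\big[t_\rho\le t\le t'_\rho+D_\rho/K\big],\qquad\Pi_j=\int x_j^o(t)\sum_ib_{ij}Y_i(t)\,dt .$$
The open periods of a job's reservations partition its lifetime. So (4), (9) and (11) give
$$\sum_j\Pi_j\le2F+4Z/K. \tag{18}$$
Let $j\in\mathcal J_3$.

*Case I: $F_j^o>D_j/(2K)$.* Then $D_j<2KF_j^o$.

*Case II: $D_j/2$ failed (7) at some $i$.* Since $b_{ij}x_j^o(t)\le1$, we have $b_{ij}w_j^\alpha\le(F_j^o)^\alpha$. Together with $\lambda b_{ij}(2w_j/D_j)^\alpha>1$, this gives $D_j<2\lambda^{1/\alpha}F_j^o$.

*Case III: neither of the above holds.* Then $D_j/2$ failed (8). Every reservation counted in that test was open at $t_j$ and has $D_\rho/K\ge D_j/(2K)\ge F_j^o$. Hence
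$$\sum_ib_{ij}Y_i(t)\ge\frac{v_j}{\lambda r_j(D_j/2)}\quad\text{on }[t_j,t_j+F_j^o].$$
In this interval, $\mathsf{OPT}$ does at least $w_j/2$ work on $j$. By (3),
$$\Pi_j\ge\frac{v_jD_j^\alpha}{4^\alpha\lambda(F_j^o)^{\alpha-1}},\qquad\text{i.e.,}\qquad v_jD_j\le4(\lambda\Pi_j)^{1/\alpha}(v_jF_j^o)^{1-1/\alpha}.$$

Sum over $\mathcal J_3$, using Hölder's inequality and (18) for Case III. $\Box$

**Proof of Lemma 9:** Since $D_j(t)\le D_j$ and $\int g_j^{1/\alpha}dt\le w_j$, we have $\int G(t)\,dt\le Z$.

If $\alpha>1$, the maximizer of (10) is positive on $A(t)$, because $g^{1/\alpha}$ has infinite slope at $0$. If $\alpha=1$, read $g_j^{1/\alpha-1}$ as $1$ below. The vector $(K/2)x^o(t)$, restricted to $A(t)$, is feasible in (10). First-order optimality gives
$$\sum_{j\in A(t)}\frac{v_jD_j(t)}{w_j}\,g_j(t)^{1/\alpha-1}x_j^o(t)\le\frac2K\,G(t). \tag{19}$$

Let $j\in\mathcal J_3$ have $F_j>F_j^o$. Its last reservation is open throughout $I=[t_j,a_j+F_j^o)$, and $\mathsf{OPT}$ does at least $w_j/2$ work on it there. By Hölder's inequality,
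$$\frac{w_j}2\le\int_I(x_j^o)^{1/\alpha}\le\Big(\int_Ig_j^{1/\alpha-1}x_j^o\Big)^{1/\alpha}\Big(\int_Ig_j^{1/\alpha}\Big)^{1-1/\alpha}.$$
The last integral is at most $w_j$, so $\int_Ig_j^{1/\alpha-1}x_j^o\ge2^{-\alpha}w_j$. Job $j$ thus contributes at least $2^{-\alpha}v_jD_j$ to the time integral of the left side of (19). That integral is at most $2Z/K$. $\Box$

## Appendix C

**Proof of Lemma 11:** Every job finishes within its window, so the flow time is at most $kLT$. Powers are at most $1$, so the energy is at most the flow time.

Consider constraint $(Q,\sigma)$. Its load is zero outside $Q$, so let $t\in Q$. There are $k$ windows that contain $t$ and belong to $Q$, and their addresses are the proper prefixes of $\sigma_Q(t)$. Such a window $J$ contributes only if its address is also a prefix of $\sigma$. In that case, compare the next letters of the two words.

- If both are $0$, only the special job is running, and $J$ contributes $1/(2k)$.
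- If both are $\omega_J$, only the special job has a nonzero coefficient. It has finished, so $J$ contributes $0$.
- If they differ, $J$ contributes at most $1/2$. This happens for at most one window.

The total is at most $1$.

Now consider penalty constraint $\tau$ at time $t$. A window contributes only if it contains $t$, and then $\tau-d_J<\tau-t$. It must also satisfy $0<\tau-t\le(C+1)|J|\le2C|J|$. At most one window of each length contains $t$, so the load is at most
$$\frac kB\sum_{\ell:\ 0<\tau-t\le2C2^\ell}\Big(\frac{\tau-t}{C2^\ell}\Big)^\gamma\le\frac kB\cdot\frac{2^\gamma}{1-2^{-\gamma}}=1.\qquad\Box$$

**Proof of Lemma 12:** For each root $Q$ and each $t\in Q$, apply constraint $(Q,\sigma_Q(t))$ at time $t$. Integrate over $t$ and sum over the roots, whose total length is $LT/k$. With $J^-$ and $J^+$ denoting the left and right halves of $J$, this gives
$$\sum_J\Big(\frac1k\sum_{q=1}^k\int_{J^-}x_{(J,q)}+\int_{J^+}x_{(J,\omega_J)}\Big)\le\frac{2K'LT}k.$$

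The label $\omega_J$ affects only the coefficients of jobs whose windows lie in $J^+$. It is therefore independent of the algorithm's powers during $J^-$. So the expectation of the term for $J$ equals the expected energy given to its special job during $J$.

If $J$ is not late, that energy is at least $4^{-\alpha}|J|$ by (3). Hence the windows that are not late have expected total length at most $2\cdot4^\alpha K'LT/k\le LT/2$. $\Box$

**Proof of Lemma 13:** Let $f_J(t)=((t-d_J)/(C|J|))^\gamma$ on $[d_J,d_J+C|J|)$, and let $f_J=0$ elsewhere. This interval has integer endpoints and lies in $[0,2T)$. For $t\in[\tau-1,\tau)$, the jobs of $J$ have coefficient at least $f_J(t)/B$ in penalty constraint $\tau$. Applying that constraint at time $t$ and integrating gives
$$\sum_J\int f_J\,x_{(J,\omega_J)}\le2TK'B. \tag{20}$$

If $J$ is rescued, its special job receives at least $|J|/4$ work in $[d_J,d_J+C|J|)$. Since $\gamma/(\alpha-1)=1/2$, the integral of $f_J^{-1/(\alpha-1)}$ over this interval is $2C|J|$. By Hölder's inequality,
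$$\frac{|J|}4\le\Big(\int f_J\,x_{(J,\omega_J)}\Big)^{1/\alpha}(2C|J|)^{1-1/\alpha}.$$
So $J$ contributes at least $4^{-\alpha}(2C)^{1-\alpha}|J|$ to (20). The rescued windows thus have total length at most $2TK'B\,4^\alpha(2C)^{\alpha-1}$, which is at most $LT/4$ by the choice of $C$. $\Box$

**Proof of Lemma 14:** The number $n$ does not depend on the labels. Replace each job $j$ by copies $(j,q)$, $q\in\mathbb Z_n$, with the same arrival time and size. Replace each constraint $i$ by sum-power constraints $(i,q')$, $q'\in\mathbb Z_n$, of budget $2n$. Copy $(j,q)$ takes part in $(i,q')$ if and only if
$$(q-q')\bmod n<\lceil nb_{ij}\rceil .$$
This can be computed when $j$ arrives. Since $b_{ij}\le1$, each $(i,q')$ contains exactly $\lceil nb_{ij}\rceil$ copies of $j$. Likewise, each copy of $j$ lies in exactly $\lceil nb_{ij}\rceil$ of the constraints that replace $i$.

(a) Give every copy of $j$ the reference power $x_j\le1$. The total power in any new constraint is $\sum_j\lceil nb_{ij}\rceil x_j\le n+n$.

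(b) Simulate the given algorithm, and let $\bar x_j$ be the average power of the copies of $j$. Averaging the constraints $(i,q')$ over $q'$ gives $\sum_j\lceil nb_{ij}\rceil\bar x_j\le2nK$, so $\sum_jb_{ij}\bar x_j\le2K$. Give job $j$ power $2^\alpha\bar x_j$ until it finishes. The resulting algorithm is $K'$-augmented.

By concavity, job $j$ runs at least twice as fast as the average speed of its copies. It therefore finishes by the time $\lceil n/2\rceil$ copies have finished. At least $n/2$ copies then have flow time no smaller than that of $j$, and summing over $j$ proves (b). $\Box$
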